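# Sharp bounds for estimation of a density and its derivatives as the order of smoothness grows

Claude

*Autonomous unpublished manuscript*

*Summary.* A density $f$ is known to have its derivatives of orders $0,\dots,k$ bounded by a fixed constant on $(y-\varepsilon,y+\varepsilon)$. For fixed $r$ and a fixed confidence level, the smallest radius of a confidence interval for $f^{(r)}(y)$ is found, with its exact constant, when $k$ is infinite or tends to infinity with the sample size $n$ at any speed. The half-length $\varepsilon$ may vary, provided it is bounded and at least $n^{-o(1)}$.

There are three ranges of $k$. In the first the length of the interval does not affect the best bandwidth, and in the last further derivatives are of no use. Between them the radius is given by complete elliptic integrals. Kernel estimates attain it throughout.

*AMS subject classifications.* Primary 62G07; secondary 62G15, 30D15.

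*Key words and phrases.* Density estimation, minimal radius confidence set, high order kernel, entire function of exponential type.

## 1. Introduction.

Following Farrell (1972), Meyer (1977) bounded from below the radius of confidence intervals for a density and its derivatives. His class $C_{k\alpha}(\varepsilon,y)$ consists of the densities $f$ on the line for which, on the window $(y-\varepsilon,y+\varepsilon)$, $f^{(k-1)}$ is absolutely continuous and $|f^{(j)}|\le\alpha$ for $0\le j\le k$ (almost everywhere if $j=k$). For fixed $k$ the smallest radius for $f^{(r)}(y)$ has order $n^{-(k-r)/(2k+1)}$.

One constant bounds all the derivatives, so these classes are nested. Meyer's bound also holds for finite $n$ and is explicit in $k$. This suggests a question which seems not to have been asked. How does the radius depend jointly on $n$, $k$ and $\varepsilon$, and how many derivatives can a sample of size $n$ use? His bound does not tell, since for $r=0$ it loses a factor exponential in $k$ (Section 5).

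For fixed smoothness, the best kernels were studied by Sacks and Ylvisaker (1981). Donoho and Liu (1991) and, for confidence intervals in Gaussian noise, Donoho (1994) showed that linear procedures are within a small factor of the best. Exact constants are known for densities analytic on the whole line (Golubev and Levit (1996)). For analytic and entire functions observed on an interval, Ibragimov (2001) found orders of magnitude, including the factor $\log n/\log\log n$ which reappears below. The present paper gives the exact constant through the whole passage from high finite smoothness to infinite smoothness, with nothing assumed outside the window.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $C_{\infty\alpha}(\varepsilon,y)=\bigcap_kC_{k\alpha}(\varepsilon,y)$. With infima and suprema over all estimates $\hat t$ and all $f\in C_{k\alpha}(\varepsilon,y)$, put

$$\lambda_n=\inf_{\hat t}\,\inf\{u:\inf_fP_f(|\hat t-f^{(r)}(y)|\le u)\ge1-b\},\qquad \mathcal R_n=\inf_{\hat t}\sup_fE_f(\hat t-f^{(r)}(y))^2 .$$

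Let $\alpha^*=\sup_ff(y)$. Then $\min(\alpha,1/(2\varepsilon))\le\alpha^*\le\alpha$. Let $\zeta_b$ satisfy $P(|Z|\le\zeta_b)=1-b$ for a standard normal $Z$.

For $0<\kappa<1$ let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\kappa$, and $\mathbf K',\mathbf E'$ those of modulus $(1-\kappa^2)^{1/2}$. Set

$$q=\frac2\pi\mathbf K,\qquad \tau=q\,\kappa^{1/2}\exp\Big\{\frac q2\big[(1+\kappa^2)\mathbf K'-2\mathbf E'\big]\Big\}. \tag{1.1}$$

Section 2 shows that (1.1) defines a continuous increasing function $q=\Phi(\tau)$ on $[2/e,\infty)$, with $\Phi(2/e)=1$, and that $\Phi(\tau)/\tau$ decreases from $e/2$ to 1. Put

$$\Omega_j=n^{1/(2j+1)},\qquad \tau_j=\varepsilon\Omega_j/j,\qquad N=\max\{j:\tau_j\ge2/e\},$$

and define

$$B=k\,\Phi(\tau_k)/\varepsilon\quad\text{if }k\le N,\qquad B=N/\varepsilon\quad\text{if }k>N. \tag{1.2}$$

**Theorem.** *Fix $\alpha>0$, $0<b<1$ and an integer $r\ge0$. Let $k=k_n\to\infty$, the value $\infty$ being allowed. Let $\varepsilon=\varepsilon_n$ be bounded, with $\varepsilon_n\ge n^{-o(1)}$. Then*

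$$\lambda_n\sim\zeta_b\,\sigma_n,\qquad \mathcal R_n\sim\sigma_n^2,\qquad\text{where}\quad \sigma_n^2=\frac{\alpha^*B^{2r+1}}{(2r+1)\pi n}.$$

*Both are attained by kernel estimates which use only the observations in the window.*

The hypotheses give $N\to\infty$, $B\to\infty$ and $B=n^{o(1)}$. It suffices to prove the theorem along subsequences of the following three kinds.

- **(I)** $k\le N$ and $\tau_k\to\infty$. Here $B\sim n^{1/(2k+1)}$, whatever the window.
- **(II)** $k\le N$ and $\tau_k\to\tau^*\in(2/e,\infty)$. Here $B\sim k\Phi(\tau^*)/\varepsilon$.
- **(III)** Either $k>N$, or $k\le N$ and $\tau_k\to2/e$. Here $B\sim\min(k,N)/\varepsilon$.

Thus derivatives beyond the $N$th do not change $B$. For fixed $\varepsilon$ one has $N\sim\log n/(2\log\log n)$. In that case $\tau_j/\tau_{j+1}\to1$ for $j\sim N$, so every value of $\tau^*$ occurs.

Both bounds come from one extremal subharmonic function. Its zeros, suitably discretized, give the kernel, and the maximum principle gives the lower bound. The duality between kernels and hardest one-parameter subfamilies is that of Donoho and Liu (1991). Solving extremal problems for entire functions by conformal mapping is classical; see Eremenko and Yuditskii (2007). For the discretization of potentials see Saff and Totik (1997).

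From now on $y=0$ and $\hat K(\xi)=\int K(x)e^{i\xi x}dx$. The letters $c,C$ denote positive constants independent of $n$ and $k$.

## 2. Definition of the functions $U$ and $\Phi$.

Fix $0<\kappa<1$. Put $q=2\mathbf K/\pi$, $p=\kappa q$ and $s_0^2=q^2(1-\mathbf E/\mathbf K)$. In the upper half-plane let $Y(z)=[(p^2-z^2)(q^2-z^2)]^{1/2}$, with $Y(0)>0$, and define

$$W(z)=1+i\int_0^z\frac{s^2-s_0^2}{Y(s)}\,ds,\qquad U(z)=\operatorname{Re}\int_q^z\frac{W(s)}s\,ds .$$

Then $W(-\bar z)=\overline{W(z)}$ and $U(-\bar z)=U(z)$. Extend $U$ to the plane by $U(\bar z)=U(z)$.

On $(0,p)$, $(p,q)$ and $(q,\infty)$, $Y$ equals $|Y|$, $-i|Y|$ and $-|Y|$ respectively. Substituting $x=p\sin\phi$ in the first integral below and $x^2=q^2\cos^2\phi+p^2\sin^2\phi$ in the second gives

$$\int_0^p\frac{x^2-s_0^2}{|Y|}dx=q(\mathbf K-\mathbf E)-\frac{s_0^2\mathbf K}q=0,\qquad \int_p^q\frac{x^2-s_0^2}{|Y|}dx=q\mathbf E'-\frac{s_0^2\mathbf K'}q=1 .$$

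The last equality is Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$. In particular $0<s_0<p$, and $W$ behaves as follows on the positive axis.

- On $[0,p]$, $\operatorname{Re}W=1$ and $\operatorname{Im}W\le0$.
- On $[p,q]$, $W$ is real and decreases from 1 to 0.
- On $[q,\infty)$, $\operatorname{Re}W=0$ and $\operatorname{Im}W\le0$.

At infinity $W=-iz+w_0+O(1/z)$. The constant $w_0$ is real by symmetry and purely imaginary by the last item, so it vanishes.

Define $\tau$ by $U(p)=\log(p/\tau)$, and put $\rho(t)=-\operatorname{Im}W(t)/(\pi t)$ for $t>0$. The function $\rho$ is bounded and nonnegative, vanishes on $[p,q]$, and tends to $1/\pi$. The properties needed later are these, $x$ being real:

$$U(x)=\log|x/\tau|\ \text{ for }|x|\le p,\qquad U(x)=0\ \text{ for }|x|\ge q; \tag{2.1}$$

$$U\text{ is strictly increasing on }(0,q],\qquad U(x)\le\min\{0,\log|x/\tau|\},\qquad p<\tau<q; \tag{2.2}$$

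$$U(z)=|\operatorname{Im}z|+O(1)\quad\text{as }z\to\infty; \tag{2.3}$$

$$U(z)=\log|z/\tau|+V(z),\qquad V(z)=\int_0^\infty\log|1-z^2/t^2|\,\rho(t)\,dt. \tag{2.4}$$

The first three follow from $U'(x)=\operatorname{Re}W(x)/x$ and the expansion of $W$. For (2.4), the normal derivative of $U$ jumps by $2\pi\rho(|x|)$ across the real axis. The difference of the two sides is therefore harmonic in the plane. It is even, is $O(|z|)$, and vanishes at 0, so it vanishes identically.

To see that this $\tau$ is the one in (1.1), integrate by parts:

$$\log\tau=\log p+\int_p^q\frac{W(x)}x\,dx=\int_p^q\frac{x^2-s_0^2}{|Y|}\log x\,dx .$$

Put $x=qD$ and $du=q\,|dx|/|Y|$. Then $D(u)$ falls from 1 to $\kappa$ on $[0,\mathbf K']$, and $g=\log D$ satisfies

$$g'^2=1+\kappa^2-D^2-\kappa^2D^{-2},\qquad g''=\kappa^2D^{-2}-D^2 .$$

The map $D\mapsto\kappa/D$ preserves the measure $du$, and $\int D^2du=\mathbf E'$. Hence $2\int g\,du=\mathbf K'\log\kappa$, and

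$$2\int D^2g\,du=\mathbf E'\log\kappa-\int gg''du=\mathbf E'\log\kappa+H,\qquad H=\int g'^2du=(1+\kappa^2)\mathbf K'-2\mathbf E'.$$

Therefore $\log(\tau/q)=\frac12\log\kappa+\frac12qH$, which is (1.1).

The standard differentiation formulas give

$$\frac{dH}{d\kappa}=\frac{\kappa^2\mathbf K'-\mathbf E'}\kappa,\qquad \frac{d\mathbf K}{d\kappa}=\frac{\mathbf E-(1-\kappa^2)\mathbf K}{\kappa(1-\kappa^2)}>0 .$$

Together with Legendre's relation they yield

$$\frac{d}{dq}\log\frac\tau q=\mathbf K'-\mathbf E'>0 .$$

As $\kappa\to0$ we have $q=1+O(\kappa^2)$, $\mathbf E'\to1$ and $\mathbf K'=\log(4/\kappa)+o(1)$, so $\tau\to2/e$. As $\kappa\to1$ we have $q\to\infty$, and $\tau/q\to1$ by (2.2). This proves the assertions made about $\Phi$. In particular

$$\Omega_k\le B\le e\,\Omega_k/2\qquad\text{when }k\le N. \tag{2.5}$$

For $\kappa=0$ define $U$ by the same formula, with $q=1$ and $W(z)=(1-z^2)^{1/2}$. Then $U$ vanishes for real $|x|\ge1$, increases strictly on $(0,1]$, and satisfies (2.3). Moreover $U-\log|z|$ is harmonic off those two rays.

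**Lemma 2.1.** *Let $0\le\kappa<1$. Let $G$ be entire, of exponential type at most $l$, with a zero of order at least $l$ at the origin. Suppose that $|G(x)|\le M$ for real $|x|\ge q$ and, if $\kappa>0$, that $|G(x)|\le M|x/\tau|^l$ for real $|x|\le p$. Then $|G|\le Me^{lU}$ everywhere.*

*Proof.* Since $G$ is bounded on the real axis, $G(z)e^{-l|\operatorname{Im}z|}$ is bounded. By (2.3) and the zero at the origin, $\log|G|-lU$ extends to an upper semicontinuous function which is bounded above. It is subharmonic off the real set on which the hypotheses are imposed, and on that set it is at most $\log M$. The maximum principle, with $\infty$ as an exceptional boundary point, completes the proof. ∎

## 3. A kernel estimate for the class $C_{k\alpha}(\varepsilon,y)$.

In this section $0<\kappa<1$ and $0<\delta<\frac12$ are fixed, and constants may depend on them.

**Lemma 3.1.** *For each large integer $l$ there is an even entire function $A_l$, of exponential type at most $(1+\delta)l$, which decreases from 1 to 0 on $[0,\infty)$ and satisfies*

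$$1-A_l(x)\le e^{\delta l}|x/\tau|^l\quad\text{for real }x, \tag{3.1}$$

$$\sup_{x\ge(1+\delta)q}x^{r+2}A_l(x)\to0\quad\text{as }l\to\infty. \tag{3.2}$$

*Proof.* Let $\nu=\lceil l/2\rceil$ and $M(t)=\int_0^t\rho$. Let $t_j$ be the least solution of $\nu M(t)=j$, and put $Q(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. No $t_j$ lies in $(p,q)$.

For nonreal $z$, integration by parts gives

$$\log|Q(z)|-\nu V(z)=\int_0^\infty\{\nu M(t)\}\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)dt ,$$

where the fractional part $\{\nu M(t)\}$ is at most $\min(1,C\nu t)$. Splitting the integral at $t=2+2|z|$ shows that

$$\big|\log|Q(z)|-\nu V(z)\big|\le C\log(\nu(2+|z|))\qquad\text{if }|\operatorname{Im}z|\ge1/\nu .$$

Both $|Q|$ and $V$ increase with $|\operatorname{Im}z|$, the latter at a rate of at most $\pi\sup\rho$. Hence $P(z)=(z/\tau)^\nu Q(z)$ satisfies

$$|P(z)|\le(\nu(2+|z|))^Ce^{\nu U(z)}\qquad\text{for all }z. \tag{3.3}$$

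On a compact interval $J\subset(p,q)$,

$$\log|Q(x+i/\nu)|-\log|Q(x)|\le\nu^{-2}\sum_j(t_j-x)^{-2}=O(1/\nu).$$

So $|P(x)|\ge\nu^{-C}e^{\nu U(x)}$ on $J$ for large $\nu$.

Let $S(z)=\sin z/z$ and $\beta=\log S(1)-\log S(1+\delta)$, so that $0<\beta<1$. With $\nu'=\lceil\delta\nu/2\rceil$ define

$$\Psi(z)=zP(z)^2S(z/q)^{2\nu'},\qquad I=\int_0^\infty\Psi,\qquad A_l(z)=1-I^{-1}\int_0^z\Psi .$$

The function $\Psi$ is odd, and is nonnegative on $[0,\infty)$. By (2.3) and (3.3) its type is at most $2\nu+2\nu'/q\le(1+\delta)l$.

Choose $J$ so near $q$ that $U\ge-\delta\beta/4$ on it. Then

$$I\ge\nu^{-C}e^{-\nu\delta\beta/2}S(1)^{2\nu'}.$$

For $x\ge(1+\delta)q$ we have $U(x)=0$ and $|S(x/q)|\le\min\{S(1+\delta),q/x\}$. Using the bound $q/x$ on a fixed number of factors gives $\Psi(x)\le\nu^CS(1+\delta)^{2\nu'}x^{-r-3}$. Therefore

$$\Psi(x)/I\le\nu^Ce^{-\nu\delta\beta/2}x^{-r-3},$$

and (3.2) follows.

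For $0\le x\le\tau$, (2.2) and (3.3) give $\Psi(x)\le\nu^C(x/\tau)^l$. Since $S(1)>e^{-1/5}$, we have $I^{-1}\le e^{\delta l/2}$ for large $l$. This proves (3.1) for $|x|\le\tau$, and for $|x|>\tau$ it is trivial. ∎

Now put

$$m=\min(k,N+1),\qquad l=m-r,\qquad \Lambda=e^{2\delta}\max(\Omega_m/\tau,\ m/\varepsilon).$$

In each of the cases (I)–(III), $\Lambda\asymp B$. Define real functions $K_l$, $K$ and $R$ by

$$\hat K_l(x)=(ix)^rA_l(x),\qquad K(x)=\Lambda^{r+1}K_l(\Lambda x),\qquad \hat R(\xi)=(i\xi)^{-l}\big(1-A_l(\xi/\Lambda)\big).$$

By the Paley–Wiener theorem, $K$ and $R$ vanish outside $[-w,w]$, where $w=(1+\delta)l/\Lambda<\varepsilon$. The estimate is $\hat t=n^{-1}\sum_jK(X_j)$.

Consider first its bias. The identity

$$f^{(r)}(0)-\int Kf=\int Rf^{(m)}$$

holds for $f(x)=e^{i\xi x}$. By approximation it holds for every $f$ in the class. From (3.1) and $0\le A_l\le1$,

$$\|\hat R\|_2^2\le C\Lambda e^{2\delta l}(\tau\Lambda)^{-2l}.$$

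Since $\tau\Lambda\ge e^{2\delta}\Omega_m$ and $\Omega_m^{-l}=n^{-1/2}\Omega_m^{r+1/2}$, the bias is at most

$$\alpha(2w)^{1/2}\|R\|_2\le Cl^{1/2}e^{-\delta l}\Omega_m^{-l}=o(n^{-1/2}\Lambda^{r+1/2})=o(\sigma_n). \tag{3.4}$$

Consider next its variance. By (3.2) the $K_l$ are uniformly bounded. By (3.2) and Helly's theorem they form a relatively compact set in $L^2$. On the window $f$ is bounded by $\alpha$ and has Lipschitz constant $\alpha$, and $\Lambda\to\infty$. Hence, uniformly over the class,

$$\int K^2f=\Lambda^{2r+1}\big(f(0)\|K_l\|_2^2+o(1)\big)\le(1+o(1))\frac{\alpha^*((1+\delta)q\Lambda)^{2r+1}}{(2r+1)\pi}. \tag{3.5}$$

The summands of $(\hat t-E\hat t)/\sigma_n$ are independent, centered, and bounded by $C(\Lambda/n)^{1/2}\to0$. So along any sequence of densities in the class, every limit law of $(\hat t-f^{(r)}(0))/\sigma_n$ is centered normal, possibly degenerate. Its variance is at most $\limsup((1+\delta)q\Lambda/B)^{2r+1}$. By (3.4) and (3.5), the same quantity bounds the upper limit of the normalized mean squared error.

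It remains to choose $\tau$.

- In case (I), $q\Lambda/B\to e^{2\delta}\Phi(\tau)/\tau$. Take $\tau$ large.
- In case (II), take $\tau=\tau^*$. Then $q\Lambda/B\to e^{2\delta}$.
- In case (III), $q\Lambda/B\to e^{2\delta}\Phi(\tau)$. Take $\tau$ near $2/e$.

Letting $\delta\to0$ proves the upper bounds of the theorem.

## 4. The lower bound for $d=|\hat t-f^{(r)}(y)|$.

In this section

$$m=\min(k,N),\qquad l=m-r,\qquad s^2=\frac{B^{2r+1}}{(2r+1)\pi}.$$

Integrals and norms of $h$ refer to the window.

Fix $0<\eta<1$. Take a density in the class whose value at 0 is at least $(1-\eta)\alpha^*$. Take also a fixed uniform density, of height at most $\alpha/2$, whose support contains all the windows. Let $f_0$ be their mixture with weights $1-\eta$ and $\eta$. On the window,

$$f_0\ge c,\qquad f_0(0)\ge(1-\eta)^2\alpha^*,\qquad |f_0^{(j)}|\le(1-\eta/2)\alpha\quad(0\le j\le k). \tag{4.1}$$

**Lemma 4.1.** *For large $n$ there is an $h\in C^m[-\varepsilon,\varepsilon]$ such that*

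$$\int h^2/f_0\le1,\qquad \|h^{(m)}\|_\infty\le n^{1/2}/m,\qquad h^{(r)}(0)\ge(1-\eta)f_0(0)^{1/2}s .$$

*In case (III), $h$ may be taken to be a polynomial of degree less than $m$.*

*Proof.* Suppose the assertion fails along a subsequence. In cases (I) and (II), the Hahn–Banach theorem gives a function $K$ and a signed measure $\mu$ on $[-\varepsilon,\varepsilon]$ such that

$$h^{(r)}(0)=\int Kh+\int h^{(m)}d\mu\qquad\text{for all }h\in C^m,$$

$$\Big(\int K^2f_0\Big)^{1/2}+\frac{n^{1/2}}m\|\mu\|\le(1-\eta)f_0(0)^{1/2}s. \tag{4.2}$$

In case (III) the same holds with $\mu=0$, for polynomials $h$ of degree less than $m$.

In every case

$$G(\xi)=1-(i\xi)^{-r}\hat K(\xi)$$

is entire, of type at most $\varepsilon$, with a zero of order at least $l$ at the origin. In cases (I) and (II), taking $h=e^{i\xi x}$ shows that $G(\xi)=(i\xi)^l\hat\mu(\xi)$. Since $n^{1/2}=\Omega_k^{l+r+1/2}$, (2.5) and (4.2) then give

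$$|G(\xi)|\le Cm\,|\xi/\Omega_k|^l\qquad\text{for real }\xi. \tag{4.3}$$

In cases (II) and (III), $\varepsilon B\asymp m$. Also $\|K\|_1\le C\varepsilon^{1/2}B^{r+1/2}$ by (4.1) and (4.2). Hence

$$|G(\xi)|\le Cm^{1/2}\qquad\text{for real }|\xi|\ge l/\varepsilon. \tag{4.4}$$

We claim that for each fixed $\theta<1$, $G\to0$ uniformly on $[-\theta B,\theta B]$. In case (I) this is immediate from (4.3).

In case (II), choose $\tau\in(2/e,\tau^*)$ with $q=\Phi(\tau)>\theta\Phi(\tau^*)$. By (4.3) and (4.4), Lemma 2.1 applies to $z\mapsto G(lz/\varepsilon)$ with $M=Cm$. In case (III) it applies with $\kappa=0$ and $q=1$, by (4.4) alone. In both cases $\theta B\le lq'/\varepsilon$ eventually, for some fixed $q'<q$. So on $[-\theta B,\theta B]$ we have $|G|\le Cm\,e^{lU(q')}\to0$. This proves the claim.

Now introduce the real function

$$\phi(x)=\frac1{2\pi}\int_{-\theta B}^{\theta B}(-i\xi)^re^{i\xi x}d\xi .$$

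It satisfies $\int_{\mathbb R}\phi^2=\theta^{2r+1}s^2$, and the claim gives $\int K\phi\sim\theta^{2r+1}s^2$. The function $\phi$ is a multiple of a fixed $L^2$ function of $Bx$, and $B\to\infty$. Thus (4.1) gives

$$\int_{-\varepsilon}^\varepsilon\phi^2/f_0\le(1+o(1))\,\theta^{2r+1}s^2/f_0(0).$$

By the Cauchy–Schwarz inequality,

$$\int K^2f_0\ge(1-o(1))\,\theta^{2r+1}f_0(0)s^2 .$$

For $\theta$ near 1 this contradicts (4.2). ∎

Only one derivative of $h$ has been controlled, whereas the class restricts all of them. The next lemma shows that the others take care of themselves. It is here that the definition of $N$ is used.

**Lemma 4.2.** *The function of Lemma 4.1 satisfies $\|h^{(j)}\|_\infty\le Cn^{1/2}/m$ for all $j\le k$.*

*Proof.* Orders $j\ge m$ are covered by Lemma 4.1, so let $j<m$. If $g\in C^d$ has $d$ distinct zeros in the window, Rolle's theorem and the remainder formula for interpolation give

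$$\|g^{(j)}\|_\infty\le\frac{(2\varepsilon)^{d-j}}{(d-j)!}\,\|g^{(d)}\|_\infty\qquad(j\le d). \tag{4.5}$$

Let $p_d$ be the orthonormal Legendre polynomials of the window. The leading coefficient of $p_d$ is at most $\varepsilon^{-1/2}(2/\varepsilon)^d$. Write $h=g+\sum_{d<m}c_dp_d$, with $g$ orthogonal to all polynomials of degree less than $m$. Then $|c_d|\le\|h\|_2\le\alpha^{1/2}$, and $g$ has at least $m$ zeros. Applying (4.5) to $g$ and to each $p_d$ gives

$$\|h^{(j)}\|_\infty\le e^{2\varepsilon}\Big(\|h^{(m)}\|_\infty+\alpha^{1/2}\varepsilon^{-1/2}\max_{d<N}\,(2/\varepsilon)^dd!\Big).$$

The sequence $(2/\varepsilon)^dd!$ is log-convex, so for large $n$ the maximum is at $d=N-1$. By Stirling's formula and $\tau_N\ge2/e$,

$$\varepsilon^{-1/2}(2/\varepsilon)^{N-1}(N-1)!\le\frac CN\Big(\frac{2N}{e\varepsilon}\Big)^{N+1/2}\le\frac{Cn^{1/2}}N .\qquad∎$$

Extend $h$ by zero outside the window, and put

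$$f_t=f_0+tn^{-1/2}\Big(h-f_0\int h\Big).$$

We have $|\int h|\le1$. By (4.1) and Lemma 4.2, for each fixed $T$ and all large $n$, the $f_t$ with $|t|\le T$ are densities in $C_{k\alpha}(\varepsilon,0)$.

The score $h/f_0-\int h$ has mean zero and variance at most 1 under $f_0$, and it is uniformly $o(n^{1/2})$. Along subsequences, the experiments $\{f_t^{\otimes n}\}$ therefore converge to a Gaussian shift experiment with information at most 1.

The Hájek–Le Cam minimax theorem (see van der Vaart (1998), Chapters 8 and 9) now applies. For any estimates $\tilde t$ of $t$, and for $\ell(x)=x^2$ or $\ell(x)=1\{|x|>u\}$, it gives

$$\sup_T\,\liminf_n\,\sup_{|t|\le T}E_t\,\ell(\tilde t-t)\ge E\,\ell(Z).$$

Finally,

$$f_t^{(r)}(0)=f_0^{(r)}(0)+tn^{-1/2}\big(h^{(r)}(0)+O(1)\big),$$

where the $O(1)$ term does not depend on $t$. By Lemma 4.1 and (4.1), the coefficient of $t$ is at least $(1-o(1))(1-\eta)^2\sigma_n$. Consequently

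$$\liminf\lambda_n/\sigma_n\ge(1-\eta)^2\zeta_b,\qquad \liminf\mathcal R_n/\sigma_n^2\ge(1-\eta)^4 .$$

Letting $\eta\to0$ completes the proof of the theorem. ∎

## 5. Fixed windows; comparison with earlier bounds and kernels.

**Corollary 5.1.** *Fix $\alpha$, $\varepsilon$, $r$ and $0<b\le\frac13$. For large $n$, uniformly in $r<k\le\infty$,*

$$\lambda_n\asymp n^{-1/2}\max\Big\{n^{1/(2k+1)},\ \frac{\log n}{\log\log n}\Big\}^{r+1/2}.$$

*Proof.* If not, the relation fails along a sequence on which $k$ is either constant or tends to infinity. The first possibility is excluded by Sections 4 and 5 of Meyer (1977). The second is excluded by the theorem, since (1.2) and (2.5) give $B\asymp\max(\Omega_k,N)$. ∎

For fixed $\varepsilon$ the theorem also describes the constants at fixed $k$. By a diagonal argument, the upper and lower limits in $n$ of

$$(\alpha^*)^{-1/2}n^{(k-r)/(2k+1)}\lambda_n$$

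both tend to $\zeta_b((2r+1)\pi)^{-1/2}$ as $k\to\infty$.

For comparison, maximize the right side of Meyer's (4.5) subject to his (4.4) and $h,\beta\le\alpha$, in his notation. The result is at most

$$C\,2^{-(k-1)(k+2)/(4k+2)}\,n^{-k/(2k+1)}.$$

His functions $e(h,k,\delta,x)$ thus lose a factor of at least $c\,2^{k/4}$.

A standard choice of high order kernel for $r=0$ is the minimum variance kernel $K=\sum_{d<k}p_d(0)p_d$, where the $p_d$ are now orthonormal on $[-w,w]$ (Gasser, Müller and Mammitzsch (1985)). It does not attain the bound in cases (I) and (II).

**Corollary 5.2.** *Under the hypotheses of the theorem, let $r=0$ and let $k\le N$ be even. For any half-widths $w=w_n\le\varepsilon$, the maximal mean squared error of the minimum variance kernel estimate of order $k$ is at least*

$$(1-o(1))\,\frac{e\,\tau_k}{2\Phi(\tau_k)}\,\mathcal R_n .$$

*The factor has limit greater than 1 in case (II), and limit $e/2$ in case (I).*

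*Proof.* By the theorem, the displayed quantity is asymptotic to $\alpha^*e\,\Omega_k/(2\pi n)$, which has order $\Omega_k^{-2k}$. Fix $\theta<1$.

Suppose first that $k/w\le\theta e\,\Omega_k/2$. For suitable fixed $c_0,c_1>0$, the class contains a density equal to $c_0+c_1x^k/k!$ on the window. The monic Legendre polynomial of degree $k$ on $[-w,w]$ has absolute value asymptotic to $2^{1/2}(w/2)^k$ at 0. The bias at this density is therefore at least

$$c\,(w/2)^k/k!\ge c\,k^{-1/2}\theta^{-k}\Omega_k^{-k},$$

which is of larger order than $\Omega_k^{-k}$.

Suppose next that $k/w>\theta e\,\Omega_k/2$. We have $\int K^2=K(0)\sim k/(\pi w)$, and the Christoffel–Darboux formula gives $\int x^2K^2=O(w)$. Hence $\int K^2f\sim f(0)k/(\pi w)$ for densities in the class with $f(0)\ge\theta\alpha^*$. The mean squared error is at least $n^{-1}(\int K^2f-2\alpha^2)$, and so at least $(1-o(1))\theta^2\alpha^*e\,\Omega_k/(2\pi n)$.

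Letting $\theta\to1$ finishes the proof. ∎

## 6. Other windows and other pseudometrics.

The constant is exact here because the bias becomes negligible as $k$ grows. For fixed $k$ that argument is unavailable, and only the order of $\lambda_n$ is asserted. The proofs also use that $y$ is the center of the window and that the window is bounded. Points off the center, the class $C_{k\alpha}(\infty,0)$, the sup norm and integrated square error are not treated.
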